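# Time Series Generation with Low-Dimensional Noise: An Exact Criterion for Convergence in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies generators for a Markov time series in $\mathbb R^p$ that map the last $k$ frames and $m<p$ fresh noise coordinates to the next frame. One step of such a generator has a singular law, so its total variation distance from any transition density is maximal. We determine what iteration can recover. Suppose that $r_t$ pixels, or $r_t$ smooth features, are read from the $t$-th generated frame. Consider a reservoir that starts empty, gains $m$ and loses $r_t$ at step $t$, and holds at most $k(p-m)$. If it is never overdrawn, a time-homogeneous ReLU generator matches the joint law of the readings to any accuracy in total variation. Otherwise that law is singular for every locally Lipschitz generator. In particular, iteration can match the whole frame at horizon $s$ exactly when $ms\ge p$, while direct $s$-step generation never can. For pixel readings and regular transition densities, reducing the noise dimension costs only $O(\log(1/\varepsilon))$ additional network units, and this order is sharp.

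## 1 Introduction

A neural generator of images usually receives far fewer random inputs than there are pixels. In a time series, however, it is called repeatedly and each call sees the earlier outputs. Randomness can therefore accumulate along the sequence. This paper asks how much accuracy can be gained in this way.

Li, Wu and Feng (2024) proposed two generators for the future of an image series observed up to time $T$:
$$
\widehat X_{T+s}=g(\eta_s,\widehat X_{T+s-k},\ldots,\widehat X_{T+s-1}),\qquad
\widetilde X_{T+s}=G(\eta,X_{T-k+1},\ldots,X_T,s).
$$
They call these iterative and $s$-step generation. The noise is $N(0,I_m)$, the generators are ReLU networks, and the error is the $L_1$ distance between laws. Their theory places no condition on $m$, and their simulation architecture has $m=20$ and $p=1024$. Direct and iterated forecasts have since been compared in terms of representation (Spitzer et al., 2026) and statistical efficiency (Somalwar et al., 2026). To our knowledge, they have not been compared in terms of the noise they need.

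For a single call to a generator, the role of $m$ is well understood. When $m<p$ the output law is singular (Arjovsky and Bottou, 2017). Space-filling networks still approximate the target in Wasserstein distance (Bailey and Telgarsky, 2018; Perekrestenko, Eberhard and Bölcskei, 2021), but approximation in $f$-divergence is impossible (Yang, Li and Wang, 2022). For iterated maps, controllability is known to turn degenerate noise into a law with a density (Meyn and Tweedie, 1993, Chapter 7). That theory analyzes a given system and does not say whether prescribed densities can be approached.

We give a complete answer. If $r_t$ features are read from the $t$-th generated frame, their joint law can be approached in $L_1$ if and only if, for all $1\le a\le t$,
$$
\sum_{u=1}^t r_u\le mt,\qquad \sum_{u=a}^t r_u\le m(t-a+1)+k(p-m). \tag{1}
$$
Necessity is a dimension count. The main result is sufficiency, which holds for every transition density and includes the cases of equality. The generator has no clock and no hidden state, and one network serves all pixel readings that satisfy (1) up to a given horizon. It also approximates the entire path weakly, as the earlier constructions do for a single draw.

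The construction stores unused noise in the low-order digits of the frames. It borrows uniform dequantization (Theis, van den Oord and Bethge, 2016), bit extraction by networks (Bartlett et al., 2019), and the stratification method for image measures (Davydov, Lifshits and Smorodina, 1998). The stored noise is mixed by a linear recursion that we obtain from spline interpolation. Similar rank properties appear in convolutional erasure codes (Tomás, Rosenthal and Smarandache, 2012), and (1) has the form of the traffic constraints of Cruz (1991).

Section 2 states the criterion and Section 3 describes the generator. Section 4 bounds its size, and Section 5 treats estimated transition densities. All proofs are in the appendix.

## 2 Existence of the generator

We relabel time so that $T=0$. The history $H=(X_{1-k},\ldots,X_0)$ has an arbitrary law $\mu$. For $t\ge1$, the frame $X_t\in\mathbb R^p$ has conditional density $q(x,\cdot)$ given the past, where $x=(X_{t-k},\ldots,X_{t-1})$. Series whose true lag is smaller than $k$ are included. Throughout, $1\le m<p$. The generated sequence starts from $H$ and follows
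$$
\widehat X_t=g(\eta_t,\widehat X_{t-k},\ldots,\widehat X_{t-1}),\qquad \eta_t\overset{\text{i.i.d.}}{\sim}N(0,I_m),\quad 1\le t\le S. \tag{2}
$$
We write $|\cdot|$ for the maximum norm and $\|\cdot\|_{L_1}$ for the total variation norm. Mutually singular laws are at distance $2$.

A *feature map of rank $r$* is a locally Lipschitz map $\psi:\mathbb R^p\to\mathbb R^r$ that is $C^1$, with Jacobian of rank $r$, on an open set of full Lebesgue measure. Examples are $r$ chosen pixels, $r$ linearly independent regional averages, and ReLU networks whose affine pieces have full rank. Rank $0$ means that the frame is not read.

A *readout* is a sequence $\Psi=(\psi_1,\ldots,\psi_S)$ of feature maps, with ranks $r_1,\ldots,r_S$. It is a *pixel readout* if each $\psi_t$ is a coordinate projection. Writing $\Psi(X)=(\psi_t(X_t))_{t\le S}$, we set
$$
\operatorname{err}(g,\Psi)=\big\|\operatorname{law}(H,\Psi(\widehat X))-\operatorname{law}(H,\Psi(X))\big\|_{L_1}.
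$$
A readout is *admissible* if (1) holds for $1\le a\le t\le S$. Equivalently, the reservoir levels
$$
\ell_0=0,\qquad \ell_t=\min\{\ell_{t-1}+m-r_t,\ k(p-m)\}
$$
are all nonnegative.

**Theorem 1.** *If $\Psi$ is not admissible, then $\operatorname{err}(g,\Psi)=2$ for every locally Lipschitz $g$, even if $g$ may depend on $t$. For locally Lipschitz $s$-step generation, the error equals $2$ whenever $r_1+\cdots+r_S>m$.*

**Theorem 2.** *Fix $q$, $\mu$, $S$, $\varepsilon>0$ and any finite family of admissible readouts. There is a bounded ReLU network $g$ such that*
$$
\operatorname{err}(g,\Psi)\le\varepsilon\quad\text{for every }\Psi\text{ in the family}.
$$
*Moreover, the true and generated sequences can be coupled, with the same history, so that $\max_{t\le S}|\widehat X_t-X_t|\le\varepsilon$ with probability at least $1-\varepsilon$.*

Thus the infimum of the error is either $0$ or $2$. Which value occurs does not depend on $q$, and depends on the features only through their ranks. The family in Theorem 2 may contain all admissible pixel readouts. Computing the levels $\ell_t$ gives the following cases.

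**Corollary 1.** *The infimum of the error over ReLU generators is zero*

1. *for the full frame at horizon $s$, if and only if $ms\ge p$;*
2. *for full frames at times $0=s_0<s_1<s_2<\cdots$ with $k=1$, if and only if every gap is at least $p/m$;*
3. *for $j$ consecutive generated frames ending at time $s$, if and only if $j\le k$ and $ms\ge jp$;*
4. *always, for the trajectory of any $m$ features over all $S$ frames.*

**Remark 1.** Part 1 separates the two mechanisms of Li, Wu and Feng (2024). For a series with a transition density and with $(m,p)=(20,1024)$, iteration can match the pairwise law from horizon $52$ onward. The $s$-step generator matches it at no horizon. Theorem 1 also shows that their convergence statement for the full joint law requires $m\ge p$.

**Remark 2.** Part 3 gives a reason to use a lag larger than the true one. With one noise coordinate per step, a single lag-$k$ generator can match each window of $k$ frames ending between times $kp$ and $S$. No lag-$k$ generator matches a window of $k+1$ frames, even when $m=p-1$.

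## 3 Construction of the generator

We split each frame into a grid cell and an offset within that cell. The cells follow a discretized version of $q$, and the offsets follow a linear recursion modulo one.

### 3.1 The offset recursion

Consider
$$
U_t=\sum_{j=1}^kA_jU_{t-j}+B\xi_t\quad(t\ge1),\qquad U_t=0\quad(t\le0), \tag{3}
$$
where $\xi_t\in\mathbb R^m$ and $U_t\in\mathbb R^p$. The following proposition shows that constant coefficients can achieve every rank allowed by (1).

**Proposition 1.** *For each integer $\lambda\ge1$ there are integer matrices $A_1,\ldots,A_k,B$, depending only on $(p,m,k,\lambda)$, with the following property. Let $(r_t)$ satisfy (1), and let $\Pi_t$ be $r_t\times p$ matrices of rank $r_t$. The map*
$$
(\xi_1,\ldots,\xi_S)\longmapsto(\Pi_1U_1,\ldots,\Pi_SU_S)
$$
*is onto in each of the following cases:*

*(a) $\lambda=1$ and all $\Pi_t$ are coordinate projections;*

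*(b) $\lambda$ exceeds a threshold depending on $\Pi_1,\ldots,\Pi_S$.*

We write $\mathcal V_\lambda\subset\mathbb R^{Sp}$ for the space of all solutions $(U_1,\ldots,U_S)$ of (3).

**Example 1.** For $p=2$ and $m=k=\lambda=1$, the proof gives
$$
A_1=\begin{pmatrix}-2&4\\-1&2\end{pmatrix},\qquad B=\begin{pmatrix}1\\2\end{pmatrix},\qquad U_t=\begin{pmatrix}6\xi_{t-1}+\xi_t\\3\xi_{t-1}+2\xi_t\end{pmatrix}\quad(t\ge2).
$$

### 3.2 The generated law

Let $Q\subset\mathbb R^p$ be a half-open cube with integer vertices, let $N$ be a power of two, and put $\mathcal C=NQ\cap\mathbb Z^p$. Integer parts $\lfloor\cdot\rfloor$ and fractional parts $\{\cdot\}$ are taken coordinatewise. A map $\kappa:\{0,\ldots,2^n-1\}\times\mathcal C^k\to\mathcal C$ defines a *grid kernel*: for $x\in Q^k$, we let $\bar q(x,\cdot)$ be the density of
$$
N^{-1}\big(\kappa(\zeta,\lfloor Nx\rfloor)+U\big),
$$
where $\zeta$ is uniform on $\{0,\ldots,2^n-1\}$ and $U$ is independent and uniform on $[0,1)^p$. Let $\bar f_x$ be the density of the first $S$ frames of this chain, started from $x$.

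For $\omega$ uniform on $[0,1)^m$, set
$$
\zeta=\lfloor2^n\omega_1\rfloor,\qquad \xi=(\{2^n\omega_1\},\omega_2,\ldots,\omega_m).
$$
These are independent and uniform, so choosing the cell uses up no noise dimension. For $x=(x_{-k},\ldots,x_{-1})\in Q^k$, define
$$
g^\circ(\omega,x)=\frac1N\Big(\kappa(\zeta,\lfloor Nx\rfloor)+\Big\{\sum_{j=1}^kA_j\{Nx_{-j}\}+B\xi\Big\}\Big). \tag{4}
$$

**Proposition 2.** *Iterate $g^\circ$ from $x\in Q^k$ with independent uniform inputs.*

*(a) The sequence of cells has the same law as under $\bar f_x$.*

*(b) If $\lambda=1$, every admissible pixel readout has exactly the same law as under $\bar f_x$.*

*(c) The path has law $\bar f_x\,d\sigma$, where $\sigma$ gives mass $N^{-Sp}$ to each grid cube of $\mathbb R^{Sp}$ and is invariant under translation by $\mathcal V_\lambda$.*

For general features the match is asymptotic. The translation invariance in (c) upgrades weak convergence to convergence in total variation. We denote image measures by $\Psi_\#$.

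**Proposition 3.** *Let $\sigma_N$ be locally finite measures on $\mathbb R^d$ that are invariant under translation by a subspace $\mathcal V$ and converge vaguely to Lebesgue measure. Let $f$ be a probability density that is constant on each of finitely many half-open cubes and zero elsewhere, with $\int f\,d\sigma_N=1$. Let $\Psi:\mathbb R^d\to\mathbb R^r$ be Borel. If $O$ is an open set on which $\Psi$ is $C^1$ and $D\Psi$ maps $\mathcal V$ onto $\mathbb R^r$, then*
$$
\limsup_{N\to\infty}\big\|\Psi_\#(f\,d\sigma_N)-\Psi_\#(f\,dy)\big\|_{L_1}\le2\int_{O^c}f\,dy.
$$

The map $g^\circ$ is discontinuous. Lemma 3 in the appendix replaces it by a ReLU network with Gaussian input, at an arbitrarily small cost in total variation.

## 4 Analysis of network size

The *size* of a network is its number of ReLU units. Each unit, and the output, may use an affine function of the inputs and of all earlier units. Such a network can be put in layered form by adding identity channels.

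### 4.1 Upper bound

**Assumption 1.** The series takes values in $[0,1)^p$. With $q(x,\cdot)$ extended by zero, for all $x,x',v$,
$$
q\le\Lambda,\qquad \|q(x,\cdot+v)-q(x',\cdot)\|_{L_1}\le\Lambda(|v|+|x-x'|).
$$

**Theorem 3.** *Suppose Assumption 1 holds and $0<\varepsilon\le1/2$. Let $g_0(Z,x)$ be a ReLU network of size $K_0$ that is $L_0$-Lipschitz in $Z$, where $L_0\ge1$ and $Z$ is uniform on $[0,1)^{m_0}$. Suppose that for each $x$, $Z$ can be coupled with $Y\sim q(x,\cdot)$ so that*
$$
P\big(|g_0(Z,x)-Y|>\varepsilon^2\big)\le\varepsilon. \tag{5}
$$
*Then for every $m$, $S$ and $\mu$ there is a ReLU generator $g$ of size at most $K_0+C\log(L_0/\varepsilon)$ such that*
$$
\operatorname{err}(g,\Psi)\le CS\varepsilon\quad\text{for all admissible pixel readouts }\Psi.
$$
*The constant $C$ depends only on $(p,k,m_0,\Lambda)$.*

Condition (5) holds if $g_0$ has error $\varepsilon$ in $L_1$, or error $\varepsilon^3$ in the $1$-Wasserstein distance, uniformly in $x$. An accurate generator with any number of noise coordinates can therefore be converted into one with a single coordinate, at an additive logarithmic cost.

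### 4.2 Lower bound

**Example 2.** Let $X_t=\{X_{t-1}+W_t\}$ be the stationary walk on $[0,1)^p$ whose increments have independent coordinates with density $2y$ on $[0,1)$. It satisfies Assumption 1. Each coordinate of $W_t$ is the maximum of two uniform variables. The reduction modulo one can be carried out by a ramp of width $\delta$, which errs with probability at most $2p\delta$. Hence, with $2p$ uniform inputs, $3p$ units achieve (5) for every $\varepsilon$, with $L_0=O(1/\varepsilon)$.

**Theorem 4.** *In Example 2, fix an integer $s\ge kp/m$. Suppose that $g$ has error at most $\varepsilon$ for the window of $k$ full frames ending at $s$, and also for the window ending at $s+1$. Then*
$$
\varepsilon\ge c\,M^{-(s+1)p},
$$
*where $M=2^K$ if $g$ is a ReLU network of size $K$, and $M=(1+L)^{kp+m}$ if $g$ is $L$-Lipschitz. The noise may have any law on $\mathbb R^m$, and $c>0$ depends only on that law and $(p,k,s)$.*

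By Theorems 3 and 4, the smallest network that matches these two windows to accuracy $\varepsilon$ has size $\Theta(\log(1/\varepsilon))$. Its Lipschitz constant must grow at least as a power of $1/\varepsilon$, so the rapid oscillation of (4) cannot be avoided in general.

## 5 Generalization to estimated transition densities

When $m<p$, the one-step generated law is always singular. The population $f$-divergence between neighboring pairs is then the same for all ReLU generators and cannot select among them. One can instead estimate $q$ and apply Theorem 2 to the estimate.

**Corollary 2.** *Suppose that the series lies in $[0,1)^p$ and that each history $(X_{t-k+1},\ldots,X_t)$, $t\ge0$, has density at most $\Lambda_0$. Fix a finite family of admissible readouts and $\varepsilon>0$. From any estimated transition density $\widehat q$ on the cube, and without knowing $q$ or $\mu$, one obtains a ReLU generator $\widehat g$ with*
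$$
\operatorname{err}(\widehat g,\Psi)\le\Lambda_0S\iint|\widehat q(x,y)-q(x,y)|\,dx\,dy+\varepsilon
$$
*for every $\Psi$ in the family. The error is evaluated on an independent trajectory.*

Every $L_1$ or Hellinger rate for transition densities, such as those of Sart (2014), thus carries over to admissible readouts, even when $m=1$. We make no claim that gradient-based training finds these generators. We also leave open whether Theorem 2 holds for unbounded divergences such as Kullback–Leibler.

## References

Arjovsky, M. and Bottou, L. (2017). Towards principled methods for training generative adversarial networks. *ICLR*.

Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. *NeurIPS*.

Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20.

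de Boor, C. (1976). Total positivity of the spline collocation matrix. *Indiana Univ. Math. J.* 25.

Cruz, R. (1991). A calculus for network delay, Part I. *IEEE Trans. Inform. Theory* 37.

Davydov, Yu., Lifshits, M. and Smorodina, N. (1998). *Local Properties of Distributions of Stochastic Functionals*. AMS.

Li, Z., Wu, S. and Feng, L. (2024). Time series generative learning with application to brain imaging analysis. arXiv:2407.14003.

Meyn, S. and Tweedie, R. (1993). *Markov Chains and Stochastic Stability*. Springer.

Perekrestenko, D., Eberhard, L. and Bölcskei, H. (2021). High-dimensional distribution generation through deep neural networks. *Partial Differ. Equ. Appl.* 2.

Sart, M. (2014). Estimation of the transition density of a Markov chain. *Ann. Inst. Henri Poincaré Probab. Stat.* 50.

Schoenberg, I. J. and Whitney, A. (1953). On Pólya frequency functions III. *Trans. Amer. Math. Soc.* 74.

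Somalwar, A., Lee, B., Pappas, G. and Matni, N. (2026). Statistical efficiency of single- and multi-step models for forecasting and control. arXiv:2603.23465.

Spitzer, A., Abati, G., Baldassari, L., Muser, T., Shi, C. and Dokmanić, I. (2026). Generative forecasting from coarse observations: Does cascading help? arXiv:2611.00686.

Theis, L., van den Oord, A. and Bethge, M. (2016). A note on the evaluation of generative models. *ICLR*.

Tomás, V., Rosenthal, J. and Smarandache, R. (2012). Decoding of convolutional codes over the erasure channel. *IEEE Trans. Inform. Theory* 58.

Yang, Y., Li, Z. and Wang, Y. (2022). On the capacity of deep generative networks for approximating distributions. *Neural Networks* 145.

## Appendix A. Proofs

We prove Theorem 1, then Propositions 1–3, Theorems 2–4 and Corollary 2. Three additional lemmas are collected in Section A.9.

### A.1 Proof of Theorem 1

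Outside a null set, a product of feature maps is locally a coordinate projection after a $C^1$ change of variables. Preimages of null sets are therefore null. Given $H$, the true readings from any set of frames consequently have a Lebesgue density. We also use the fact that a locally Lipschitz image of $\mathbb R^d$ in $\mathbb R^{d'}$ is $\sigma$-compact, and is null when $d<d'$.

Suppose that the first inequality in (1) fails at $t$. The generated readings up to time $t$ equal $F(H,\eta_1,\ldots,\eta_t)$ for a locally Lipschitz $F$. The set of all points $(x,F(x,e))$, with $x\in\mathbb R^{kp}$ and $e\in\mathbb R^{mt}$, is $\sigma$-compact, and each of its $x$-sections is null. It has generated probability one and true probability zero. The same argument with $e\in\mathbb R^m$ proves the claim for $s$-step generation.

Suppose that the second inequality fails for $(a,t)$, and put $j=t-a+1$. Then $j>k$, because $jp\le mj+k(p-m)$ when $j\le k$. The generated readings at times $a,\ldots,t$ are a locally Lipschitz function of
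$$
(\widehat X_a,\ldots,\widehat X_{a+k-1},\eta_{a+k},\ldots,\eta_t).
$$
This vector has dimension $kp+m(j-k)=mj+k(p-m)<r_a+\cdots+r_t$. These readings therefore lie in a fixed null set. ∎

### A.2 Proof of Proposition 1

Put $w=m+k(p-m)\ge2$, and let $b$ be the $w$-fold convolution of $1_{[0,1]}$. This B-spline is positive exactly on $(0,w)$ and takes rational values at rational points. For a sequence $(z_c)_{c\in\mathbb Z}$, define $V_t\in\mathbb R^p$ by
$$
V_{t,i}=\sum_cz_c\,b(\tau_{t,i}-c),\qquad \tau_{t,i}=mt+\frac{i}{p+1},\quad 1\le i\le p.
$$
The coefficient of $z_c$ is nonzero exactly when $c\in I_t=\{mt-w+1,\ldots,mt\}$.

*Step 1: matchings give independence.* Suppose that the pairs $(t,i)$ in a finite set are matched to distinct indices $c\in I_t$. Both endpoints of $I_t$ increase with $t$. If sites $\tau<\tau'$ are matched to $c>c'$, we may therefore exchange $c$ and $c'$. After finitely many exchanges the matching is increasing. By Lemma 1, the coefficient matrix on the matched rows and columns is nonsingular.

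We find matchings by Hall's theorem. Since the sets $I_t$ are intervals, it suffices to check Hall's condition for sets of pairs whose intervals have an interval as their union. If $a$ and $t$ are the first and last times in such a set, the union has $m(t-a)+w$ elements.

*Step 2: the recursion.* Take all pairs with times $t-k,\ldots,t-1$. For $j\le k$ we have $jp\le m(j-1)+w$, so Hall's condition holds. These $kp$ values involve exactly $m(k-1)+w=kp$ of the variables $z_c$. By Step 1 they determine those variables through a rational matrix, which does not depend on $t$.

The only other variables in $V_t$ are $z^{(t)}=(z_{m(t-1)+1},\ldots,z_{mt})$. Hence there are rational matrices, independent of $t$, with
$$
V_t=\sum_{j=1}^k\widetilde A_jV_{t-j}+\widetilde Bz^{(t)}. \tag{6}
$$

*Step 3: coordinate projections.* Set $z_c=0$ for $c\le0$, so that $V_t=0$ for $t\le0$. Select $r_t$ coordinates at each time $t$, and allow only indices $c\ge1$. The union in Step 1 now has
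$$
\min\{mt,\ m(t-a)+w\}=\min\{mt,\ m(t-a+1)+k(p-m)\}
$$
elements. By (1), this is at least $r_a+\cdots+r_t$. Hall's condition holds, so the map from $(z_1,\ldots,z_{mS})$ to the selected coordinates is onto.

*Step 4: general matrices.* Let $E_\lambda=\operatorname{diag}(\lambda^{-1},\ldots,\lambda^{-p})$. Row operations do not affect surjectivity, so assume that each $\Pi_t$ is in echelon form with leading entries one. Consider the row whose leading entry is in column $i$. The corresponding row of $\Pi_tE_\lambda$, multiplied by $\lambda^i$, tends to the $i$-th unit vector as $\lambda\to\infty$.

After this scaling, the map $z\mapsto(\Pi_tE_\lambda V_t)_{t\le S}$ converges to one of the maps in Step 3. Surjectivity is an open condition, so it holds for all large $\lambda$.

*Step 5: integer coefficients.* Let $D$ be a common denominator of the entries of $E_\lambda\widetilde A_jE_\lambda^{-1}$ and $E_\lambda\widetilde B$. Define the integer matrices
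$$
A_j=D^jE_\lambda\widetilde A_jE_\lambda^{-1},\qquad B=DE_\lambda\widetilde B.
$$
By (6), the solution of (3) is $U_t=D^tE_\lambda V_t$ with $z^{(t)}=D^{1-t}\xi_t$. These scalar factors do not affect surjectivity. Since $E_1$ is the identity, Steps 3 and 4 give (a) and (b). ∎

### A.3 Proof of Proposition 2

Write $N\widehat X_t=c_t+u_t$, with $c_t\in\mathcal C$ and $u_t\in[0,1)^p$. By (4),
$$
c_t=\kappa(\zeta_t,c_{t-k},\ldots,c_{t-1}),\qquad u_t=\sum_jA_ju_{t-j}+B\xi_t\pmod1.
$$
The first recursion is that of the cells of the grid chain, which proves (a). The sequences $c$ and $u$ are independent, because $(\zeta_t)$ and $(\xi_t)$ are.

Since the matrices are integral, $(u_1,\ldots,u_S)=\Gamma\xi+v_x\pmod1$. Here $\Gamma$ is the integer solution matrix of (3), $v_x$ is deterministic, and $\xi$ is uniform on the torus of dimension $Sm$.

For (b), let $\Gamma'$ consist of the selected rows of $\Gamma$. By Proposition 1(a), $h^\top\Gamma'\ne0$ for every nonzero integer vector $h$. Thus $\mathbb Ee^{2\pi ih^\top\Gamma'\xi}=0$, and the selected offsets are jointly uniform. They are independent of all the cells, exactly as in the grid chain.

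For (c), translation invariance of $\xi$ shows that the law of $u$ on the torus is invariant under translation by $\mathcal V_\lambda=\Gamma\mathbb R^{Sm}$. Extend this law periodically to $\mathbb R^{Sp}$, shrink space by the factor $N$, and multiply the measure by $N^{-Sp}$. The resulting $\sigma$ has the stated properties. The density $\bar f_x$ is constant on grid cubes, and a cell sequence $c$ has probability $N^{-Sp}\bar f_x(c/N)$. Therefore $(c+u)/N$ has law $\bar f_x\,d\sigma$. ∎

### A.4 Proof of Proposition 3

Fix a point of $O$, and choose an $r$-dimensional subspace $\mathcal V'\subset\mathcal V$ on which $D\Psi$ at that point is invertible. Use coordinates $(v,z)\in\mathcal V'\times\mathcal V'^\perp$. On a neighborhood of the point, $\Theta(v,z)=(\Psi(v,z),z)$ is a $C^1$ diffeomorphism. Translation invariance gives $\sigma_N=dv\otimes\sigma_N'(dz)$. Testing against product functions shows that $\sigma_N'\to dz$ vaguely.

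Let $\phi$ be continuous with compact support in this neighborhood. The function
$$
h=\big(\phi/|\det\partial_v\Psi|\big)\circ\Theta^{-1},
$$
extended by zero, is continuous with compact support. By a change of variables, $\Psi_\#(\phi\,d\sigma_N)$ has density $a\mapsto\int h(a,z)\,\sigma_N'(dz)$. These densities are uniformly bounded, vanish outside a fixed compact set, and converge pointwise to $\int h(a,z)\,dz$. Hence
$$
\|\Psi_\#(\phi\,d\sigma_N)-\Psi_\#(\phi\,dy)\|_{L_1}\to0.
$$
By a finite partition of unity, the same holds for every continuous $\phi$ with compact support in $O$.

The density $f$ is locally constant outside a closed null set. Given $\delta>0$, we can therefore choose such a $\phi$ with $0\le\phi\le f$ and $\int\phi\ge\int_Of-\delta$. The positive measures $(f-\phi)\,d\sigma_N$ and $(f-\phi)\,dy$ have masses $1-\int\phi\,d\sigma_N$ and $1-\int\phi\,dy$. The upper limit in the proposition is thus at most $2(1-\int\phi)\le2\int_{O^c}f+2\delta$. ∎

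### A.5 Proof of Theorem 2

Fix a small $\delta>0$.

*Step 1: a grid kernel.* Let $\nu$ be the finite measure in Lemma 2. Boundedly supported histograms on dyadic grids, with dyadic rational cell probabilities, form a countable set that is $L_1$-dense among densities. There are therefore a finite Borel partition $(F_i)$ of $\mathbb R^{kp}$ and such histograms $h_i$ with
$$
\sum_i\int_{F_i}\|q(x,\cdot)-h_i\|_{L_1}\,d\nu(x)<\delta.
$$
Finite unions of half-open dyadic cubes approximate Borel sets in $\nu$-measure. We may thus take all but one of the $F_i$ to be such unions.

Put $\bar q(x,\cdot)=h_i$ on $F_i$. Choose $Q$ so that every $h_i$ vanishes outside $Q$ and $\mu(Q^k)>1-\delta$. On $Q^k$, the kernel $\bar q$ is a grid kernel for every sufficiently large power of two $N$, and $\bar f_x$ does not depend on $N$. By Lemma 2, its path law is within $\delta$ of the true one.

*Step 2: the choice of $\lambda$.* For each $\Psi$ in the family, let $O\subset\mathbb R^{Sp}$ be an open set of full measure on which all its feature maps are $C^1$ with full rank. Let $O_\lambda$ be the open subset on which $D\Psi$ is onto when restricted to $\mathcal V_\lambda$.

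Apply Proposition 1(b) with $\Pi_t=D\psi_t(y_t)$. It shows that each $y\in O$ belongs to $O_\lambda$ for all large $\lambda$. By dominated convergence, we can fix $\lambda$ so that, for every $\Psi$ in the family,
$$
\int_{Q^k}\int_{O_\lambda^c}\bar f_x(y)\,dy\,d\mu(x)<\delta.
$$

*Step 3: the choice of $N$.* For each $x$, the measures in Proposition 2(c) converge vaguely to Lebesgue measure as $N\to\infty$, because they give every grid cube its volume. Apply Proposition 3 for each $x$, followed by the reverse Fatou lemma. For large $N$, every readout in the family has laws under $g^\circ$ and under $\bar q$ whose distance, integrated over $Q^k$, is at most $3\delta$. We also take $N\ge1/\varepsilon$.

*Step 4: the network.* On $[0,1)^m\times Q^k$, formula (4) uses only affine maps, integer parts of bounded numbers, and the finite table $\kappa$. Each can be computed by finitely many threshold units. Lemma 3, applied with $\mu$ conditioned on $Q^k$, gives a bounded ReLU network whose path law is within $\delta$ of that of $g^\circ$.

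Histories outside $Q^k$ contribute at most $2\delta$. Altogether, $\operatorname{err}(g,\Psi)\le7\delta$ for every $\Psi$ in the family.

By Proposition 2(a), the generated and true laws of the history and the cell sequence are within $4\delta$. Couple them maximally. When the cells agree, the frames differ by at most $1/N$. Taking $\delta=\varepsilon/7$ completes the proof. ∎

### A.6 Proof of Theorem 3

Take $Q=[0,1)^p$, $\lambda=1$, and a power of two $N\in[1/\varepsilon,2/\varepsilon)$. Let $\bar Z$ be $Z$ rounded down to $n_0=\lceil\log_2(L_0/\varepsilon^2)\rceil$ binary digits in each coordinate. Its $n=m_0n_0$ digits are identified with those of $\zeta$. With $\bar x=\lfloor Nx\rfloor/N$, define
$$
\kappa(\zeta,\lfloor Nx\rfloor)=\lfloor Ng_0(\bar Z,\bar x)\rfloor,
$$
with each coordinate clipped to $\{0,\ldots,N-1\}$.

Let $Y\sim q(\bar x,\cdot)$ be coupled with $Z$ as in (5). Except with probability $\varepsilon$, we have $|g_0(\bar Z,\bar x)-Y|\le2\varepsilon^2$. Since $q\le\Lambda$, the point $Y$ lies within $2\varepsilon^2$ of a cell boundary with probability at most $4p\Lambda N\varepsilon^2$. Hence $\kappa=\lfloor NY\rfloor$ except with probability $C\varepsilon$.

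The density of $(\lfloor NY\rfloor+U)/N$ is the cell average of $q(\bar x,\cdot)$. Its distance from $q(\bar x,\cdot)$ is at most
$$
N^p\int_{|v|\le1/N}\|q(\bar x,\cdot+v)-q(\bar x,\cdot)\|_{L_1}\,dv\le2^p\Lambda/N.
$$
Replacing $\bar x$ by $x$ costs at most $\Lambda/N$. Thus $\sup_x\|\bar q(x,\cdot)-q(x,\cdot)\|_{L_1}\le C\varepsilon$. By Lemma 2 and Proposition 2(b), $g^\circ$ has error at most $CS\varepsilon$ on every admissible pixel readout.

Binary search extracts one digit per threshold unit, and it also performs the clipping. In addition to one copy of $g_0$, formula (4) needs:

- $kp\log_2N$ threshold units for $\lfloor Nx\rfloor$;
- $n$ threshold units for $\zeta$;
- $p\log_2N$ threshold units for the new cell;
- a number depending only on $(p,k)$ for the reduction modulo one.

Lemma 3 with $j=\log_2N$ completes the proof. ∎

### A.7 Proof of Theorem 4

Put $a=s-k+1\ge2$ and $R=(X_{a+1},\ldots,X_s)$, which is empty when $k=1$. Let $Y=g(\eta,X_a,R)$ with independent noise $\eta$.

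The bound for the first window is preserved when one further generator step is applied. Hence $(X_0,\widehat X_a,\ldots,\widehat X_{s+1})$ is within $\varepsilon$ of $(X_0,X_a,R,Y)$ in law. Together with the bound for the second window, this gives
$$
\|\operatorname{law}(X_0,R,Y)-\operatorname{law}(X_0,R,X_{s+1})\|_{L_1}\le2\varepsilon. \tag{7}
$$

*Step 1: deconvolution.* We have $X_0=X_a-(W_1+\cdots+W_a)$ modulo one. Since $X_0$ is uniform, the sum is independent of $(X_a,R,Y,X_{s+1})$. The Fourier coefficient of the density $2y$ at an integer $l\ne0$ has modulus $1/(\pi|l|)$. By (7), for $h\in\mathbb Z^p$ with $|h|\le N$ and any measurable $\phi$ with $|\phi|\le1$,
$$
\Big|\mathbb E\,e^{2\pi ih^\top X_a}\big(\phi(R,Y)-\phi(R,X_{s+1})\big)\Big|\le2\varepsilon(\pi N)^{sp}.
$$

Let $V\in[-1/2,1/2)^p$ be independent of all the above, with the product Fejér density of degree $N$, and put $X_a'=\{X_a+V\}$. For a Borel set $F$, the function $\mathbb E\,1_F(\{z+V\},\cdot,\cdot)$ is a trigonometric polynomial in $z$. It has at most $(2N+1)^p$ coefficients, each bounded by one. Therefore
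$$
\big|P((X_a',R,Y)\in F)-P((X_a',R,X_{s+1})\in F)\big|\le C\varepsilon N^{(s+1)p}. \tag{8}
$$

*Step 2: a separating set.* Choose $\rho\ge1$ with $P(|\eta|>\rho)\le1/8$. For $0<\tau<1$, let $F$ be the closed $\tau$-neighborhood of
$$
\{(x,g(e,x)):x\in[0,1]^{kp},\ |e|\le\rho\}.
$$
For a network of size $K$, each of the at most $2^K$ activation patterns gives an affine map. This set then lies in $2^K$ affine subspaces of dimension at most $kp+m<(k+1)p$. For an $L$-Lipschitz map, it is covered by $C((1+L)/\tau)^{kp+m}$ cubes of side $\tau$. In both cases, the part of $F$ inside the unit cube has volume at most $CM\tau$.

The vector $(X_a',R,X_{s+1})$ has density at most $2^{kp}$ on the unit cube. So the second probability in (8) is at most $CM\tau$.

The Fejér tail satisfies $P(|V|>\tau)\le C/(N\tau)$, and $X_a$ is within $\tau$ of the boundary with probability at most $2p\tau$. So the first probability in (8) is at least $7/8-C/(N\tau)-2p\tau$.

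Take $\tau=c_1/M$ with $c_1$ small, and $N=\lceil C_1/\tau\rceil$ with $C_1$ large. The left side of (8) is then at least $1/2$, which proves the theorem. ∎

### A.8 Proof of Corollary 2

Apply Theorem 2 to $\widehat q$, with the uniform law on histories and accuracy $\varepsilon/\Lambda_0$. The error is the integral of a conditional distance over the history. Replacing the uniform law by $\mu$ therefore multiplies it by at most $\Lambda_0$. By Lemma 2, the path laws of $\widehat q$ and $q$ differ by at most $\Lambda_0S\iint|\widehat q-q|$. The triangle inequality gives the result. ∎

### A.9 Additional lemmas

**Lemma 1** (Schoenberg and Whitney, 1953; in this form, de Boor, 1976). *Let $b$ be the $w$-fold convolution of $1_{[0,1]}$, with $w\ge2$. Let $\tau_1<\cdots<\tau_n$ be real numbers and $c_1<\cdots<c_n$ be integers. If $b(\tau_i-c_i)>0$ for all $i$, then $\det[b(\tau_i-c_j)]_{i,j\le n}>0$.*

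The next bound is standard. Its lag-one form appears in Li, Wu and Feng (2024).

**Lemma 2.** *Let $\nu=\sum_{t=0}^{S-1}\operatorname{law}(X_{t-k+1},\ldots,X_t)$ under $q$. The laws of $(H,X_1,\ldots,X_S)$ under two kernels $q$ and $\bar q$, with the same initial law, differ by at most $\int\|q(x,\cdot)-\bar q(x,\cdot)\|_{L_1}\,d\nu(x)$.*

*Proof.* Let $P_t$ use $q$ for the first $t$ transitions and $\bar q$ afterwards. Then $\|P_{t+1}-P_t\|_{L_1}$ is the integral of $\|q(x,\cdot)-\bar q(x,\cdot)\|_{L_1}$ against the true law of the history at time $t$. Sum over $t$. ∎

**Lemma 3.** *Suppose that $g^\circ:[0,1)^m\times Q^k\to Q$ is computed by $K$ ReLU units and $K'$ threshold units $z\mapsto1\{z\ge0\}$. Fix $S$, an integer $j\ge1$ and an initial law on $Q^k$. There is a bounded ReLU network $g$ of size at most $K+2K'+Cj$ such that the law of $(H,\widehat X_1,\ldots,\widehat X_S)$ under (2) is within $CS2^{-j}$ of its law under $g^\circ$ with uniform inputs. The constant $C$ depends only on $p$.*

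*Proof.* The density of each coordinate of $\{2^j\eta\}$ is a Riemann sum of the Gaussian density with mesh $2^{-j}$. It therefore differs from one by at most $C2^{-j}$. On the event $|\eta|<2^j$, binary search computes $\{2^j\eta\}$ with $2j+1$ threshold units per coordinate. The output of these units is thus within $C2^{-j}$ of uniform in total variation.

Feed this output into the network for $g^\circ$, and clip the result to the closure of $Q$ using $2p$ ReLU units. The path law changes by at most $CS2^{-j}$.

Now replace every threshold unit by
$$
\theta_\delta(z)=\max(0,1+z/\delta)-\max(0,z/\delta),
$$
which equals $1\{z\ge0\}$ unless $-\delta<z<0$. For fixed $(H,\eta_1,\ldots,\eta_S)$, the original computation evaluates finitely many thresholds. The two computations therefore coincide for all sufficiently small $\delta$. By dominated convergence, the probability that the paths differ tends to zero as $\delta\to0$. Choose $\delta$ so that it is at most $2^{-j}$. ∎
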